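# Counting Markov Equivalence Classes with Arbitrary First-Order Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We count Markov Equivalence Classes (MECs) of Directed Acyclic Graphs (DAGs) under constraints written in full first-order logic. Earlier work gives an exact algorithm for classes of size one, with bounded indegree and constraints in two variables. We give an asymptotic formula for classes of any size and constraints in any number of variables. Fix an indegree bound $d\ge2$ and a sentence about the edges and the colors of the nodes. The weighted number of MECs on $n$ nodes that satisfy it is $(\gamma+o(1))\Gamma_d(n)$. The function $\Gamma_d$ is explicit, and only the constant $\gamma$ depends on the sentence. In particular, every first-order property has a limiting probability, both among MECs and among essential DAGs. This limit law fails if the indegree bound is removed, or if one further binary predicate is allowed.

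## 1 Introduction

We give an asymptotic formula for the number of MECs of bounded indegree that satisfy an arbitrary first-order constraint. An MEC collects the DAGs that conditional independences cannot tell apart. Counting the classes that satisfy a constraint therefore measures how many distinguishable causal hypotheses survive a piece of background knowledge.

Bizzaro, Serafini, and Malhotra (2024) posed this problem. They solved it in polynomial time for essential DAGs, which form the classes of size one, with indegree at most $d$ and constraints in the two-variable logic C$^2$. However, basic causal notions such as immoralities and protected edges are written with three variables. With three variables, exact model counting is already $\#\mathrm P_1$-hard in general (Beame et al. 2015).

We show that the asymptotic problem has one answer for all of first-order logic. Let $a_1\approx-2.338$ be the largest zero of the Airy function, and put

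$$\Gamma_d(n)=(n!)^d\Big(\frac{e}{(d-1)!}\Big)^{n}\exp\Big(3a_1\Big(\frac{(d-1)^2n}{2}\Big)^{1/3}\Big)\,n^{-(3d^2-10d+10)/6}.\tag{1}$$

For every $d\ge 2$ and every sentence $\Phi$ over the edge relation and unary predicates, the normalized count of the classes satisfying $\Phi$ is $(\gamma+o(1))\Gamma_d(n)$ (Theorem 1). The sentence may be imposed on some member of the class, on all members, or on the essential graph. The class size may also be prescribed. The constant $\gamma$ can be zero, but it is positive for the unconstrained counts of MECs and of essential DAGs. Hence the proportion of classes satisfying $\Phi$ always converges.

Section 2 reviews related work and Section 3 gives the background. Section 4 proves the formula. Section 5 shows that the limit law needs both the indegree bound and the restriction on the language. Section 6 concludes.

## 2 Related Work

Gillispie and Perlman (2001) enumerated small MECs, and Steinsky (2003) gave a recursion for essential DAGs. Schmid and Sly (2022) proved that the numbers of MECs and of essential DAGs are asymptotic to positive multiples of the number of DAGs. Their setting has neither indegree bounds nor logical constraints. The algorithm of Bizzaro, Serafini, and Malhotra (2024) builds on model counting for C$^2$ (Kuželka 2021; Malhotra, Bizzaro, and Serafini 2023).

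Elvey Price, Fang, and Wallner (2021) and Ghosh Dastidar and Wallner (2024) found stretched exponentials like the one in (1) for compacted and relaxed trees. We borrow their two-term Airy ansatz and the view of a DAG as a tree with pointers. Leading constants were recently obtained for tree-child networks (Pons Viver 2026; arXiv:2612.06641).

Lynch (1992) proved limit laws for sparse random graphs by classifying the neighborhoods of short cycles, and we follow this scheme. The closest limit laws concern attachment graphs (Malyshkin and Zhukovskii 2022; Özdemir 2024). Our ideal growth process resembles the local limit of those graphs (Berger et al. 2014). Attachment graphs are defined by a growth rule. The uniform measures on DAGs and on MECs are not, and Sections 4.1, 4.2 and 4.5 deal with this difference. Section 5 uses the arithmetization method of Compton, Henson, and Shelah (1987) and Shelah and Spencer (1988).

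## 3 Background

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $[0,n]=[n]\cup\{0\}$. The parent set of $v$ is $\mathrm{pa}(v)$. Distances, walks and cycles ignore edge directions. A walk is *non-backtracking* if it never uses the same edge twice in a row. We write $\mathrm{polylog}(k)$ for a quantity bounded by a constant times a power of $\log(k+2)$. "With high probability" means with probability tending to one as $n\to\infty$.

Fix $d\ge2$ and put $s=d-1$. Let $D_n$ be the number of DAGs on $[n]$ with indegrees at most $d$, and let $G$ be a uniformly random such DAG.

### 3.2 Markov Equivalence and Essential Graphs

An *immorality* is an induced subgraph $a\to b\leftarrow c$. Two DAGs are Markov equivalent exactly when their underlying undirected graphs and their immoralities agree (Verma and Pearl 1990). Equivalent DAGs have the same multiset of indegrees (Chickering 1995), so the indegree bound is a property of the class.

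The *essential graph* of a class directs the edges on which all members agree and leaves the others undirected. We use two facts from Andersson, Madigan, and Perlman (1997).

- Let $U$ be a connected component of the undirected edges. In every member, all nodes of $U$ have the same parents outside $U$, and no immorality lies inside $U$.
- An edge $u\to v$ is *unprotected* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Such an edge is undirected in the essential graph. A DAG without such edges is *essential*, that is, alone in its class.

### 3.3 Counting DAGs with a Queue

Sort a DAG with a queue (Kahn 1962). Start with the sources, in increasing order of label. At step $k$, remove the head of the queue and give it *rank* $k$. Then append, in increasing order of label, the nodes for which it was the last unranked parent. From now on, nodes are referred to by their ranks.

Let $p(v)$ be the largest parent of $v$, with $p(v)=0$ for a source. The edges $p(v)\to v$ form a plane tree $T$ on $[0,n]$, numbered in breadth-first order. Let $c_k$ be the number of children of $k$ in $T$. The other parents of $v$ form a subset of $[p(v)-1]$ of size at most $s$. There are $b_{p(v)}$ such subsets, where

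$$b_0=1,\qquad b_k=\sum_{t\le s}\binom{k-1}{t}=\binom ks\big(1+O(k^{-2})\big)\quad(k\to\infty).$$

Conversely, a plane tree, such a subset for each node, and a labeling that increases along siblings come from exactly one DAG. So $n!\prod_k b_k^{c_k}/c_k!$ DAGs have tree $T$. Given $T$, the subsets in $G$ are independent and uniform.

The queue lengths satisfy $y_0=1$ and $y_{k+1}=y_k+c_k-1$. Put $\theta_k=\log(b_k/b_{k-1})=s/k+O(k^{-2})$, which is nonnegative. Summation by parts gives

$$D_n=n!\,e^n\Big(\prod_{k=1}^nb_k\Big)Z_n,\qquad Z_n=\mathbb E_0\Big[\prod_{k=1}^n e^{-\theta_ky_k};\ y_1,\dots,y_n\ge1,\ y_n=1\Big].\tag{2}$$

Here $\mathbb E_0$ and $\Pr_0$ refer to independent Poisson variables $c_k$ of mean one.

### 3.4 First-Order Logic

The language has equality, the edge relation $R$, and finitely many unary predicates. The *color* of a node is the set of unary predicates that hold at it.

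By Gaifman's theorem (1982), every sentence is equivalent to a Boolean combination of *basic local sentences*. Such a sentence says that there are $t$ nodes whose balls of radius $r$ are pairwise disjoint and, as rooted structures, satisfy a given formula $\psi$.

**Definition 1 (Types).** Fix $q\ge1$. For a node $u$ and a set of nodes $Y$, the type $\mathrm{tp}_0(u;Y)$ is the color of $u$. The type $\mathrm{tp}_{j+1}(u;Y)$ records this color and, for each edge direction and each $\tau$, the number of neighbors $w\notin Y$ in that direction with $\mathrm{tp}_j(w;\{u\})=\tau$. These numbers are capped at $q$.

There are finitely many types of each depth, and $\mathrm{tp}_{j+1}$ determines $\mathrm{tp}_j$.

**Remark 1.** By the Ehrenfeucht–Fraïssé game, deleting one of more than $q$ isomorphic components, or isomorphic branches at a node, preserves all sentences of quantifier rank $q$. Pruning from the leaves upward shows that such sentences depend on pendant trees only through their types.

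### 3.5 Weighted Counting of Classes

Give each unary predicate positive weights $w,\overline w$. Rescaling them multiplies all counts by the $n$-th power of a constant, so we assume $w+\overline w=1$. Weighted counting then amounts to coloring the nodes independently at random.

**Definition 2.** A sentence $\Phi$ has three *readings* on a colored MEC: it holds in some member, in all members, or in the essential graph. In the last reading, $R$ holds in both directions on an undirected edge. Given a reading and a set $I$ of positive integers, $\mathrm{MEC}_d(\Phi,I,n)$ is the total weight of the colored MECs on $[n]$ that have indegree at most $d$, have size in $I$, and satisfy $\Phi$.

For $I=\{1\}$ the readings coincide and give $\mathrm{WFOMC}(\Phi\wedge EssentialDAG(R,d),n)$, with unit weights on $R$.

## 4 Counting with First-Order Constraints

We first estimate $D_n$ and describe the tree $T$. We then study the remaining edges and prove a limit law for $G$. Finally, we pass from DAGs to classes.

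### 4.1 The Number of DAGs

Work in $\ell^2(\{1,2,\dots\})$, with unit vectors $\delta_y$. Let $\xi=c-1$, where $c$ is Poisson of mean one. Define $(Pg)(y)=\mathbb E\,g(y+\xi)$, with $g(0)=0$, and $B_kg=P(e^{-\theta_ky}g)$. Then $Z_n=(B_1\cdots B_n\delta_1)(1)$. Put $\Lambda_0=1$ and

$$\Lambda_n=n^{s/6}\exp\big(3a_1(s^2n/2)^{1/3}\big),\qquad N_{k,n}=\frac{\Lambda_k}{\Lambda_n}B_{k+1}\cdots B_n .$$

**Proposition 1.**

(a) Uniformly in $0\le k\le n$, we have $\|N_{k,n}\|=O(1)$ and $\|N_{k,n}\delta_1\|=O(\sqrt{(k+1)/n})$.

(b) For each $k$, the vectors $\sqrt n\,N_{k,n}\delta_1$ converge weakly to some $g_k$, and $g_0(1)>0$.

(c) $D_n/\Gamma_d(n)$ converges to a positive constant.

*Proof.* **Step 1: an approximate solution.** Write $\varepsilon=\varepsilon_k=(2s/k)^{1/3}$, so that
$$\Lambda_k/\Lambda_{k-1}=1+a_1\varepsilon^2/2+\varepsilon^3/12+O(\varepsilon^4).$$
Let $F(x)$ be the positive multiple of $\mathrm{Ai}(a_1+x)$ with $\int_0^\infty F^2=1$. Thus $F''=(x+a_1)F$ and $F(0)=0$. Put

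$$F_1(x)=\Big(\frac{1-s}{12s}x^2-\frac{a_1}{6}x\Big)F(x),\qquad \psi_k(y)=\varepsilon^{1/2}(F+\varepsilon F_1)(\varepsilon y).$$

Then $\|\psi_k\|\to1$ and $\|\psi_k-\psi_{k-1}\|\to0$. The first three moments of $\xi$ are $0,1,1$. Taylor expansion at $x=\varepsilon y$ gives

$$\varepsilon^{-1/2}B_k\psi_k\approx F+\varepsilon F_1+\tfrac{\varepsilon^2}2(F''-xF)+\varepsilon^3\big(\tfrac12(F_1''-xF_1)+\tfrac16F'''\big),$$

$$\varepsilon^{-1/2}\tfrac{\Lambda_k}{\Lambda_{k-1}}\psi_{k-1}\approx F+\varepsilon F_1+\tfrac{\varepsilon^2}2a_1F+\varepsilon^3\big(\tfrac{a_1}2F_1+\tfrac1{12}F+\tfrac1{12s}(F+2xF')\big).$$

Both errors are $O(\varepsilon^4e^{-x})$, because $\xi\ge-1$ and all derivatives of $F$ decay superexponentially. The operator $\partial^2-x-a_1$ maps $xF$ to $2F'$ and $x^2F$ to $2F+4xF'$. Also $F'''=F+(x+a_1)F'$. Hence the two right-hand sides agree, and

$$\|N_{k-1,k}\psi_k-\psi_{k-1}\|=O(\varepsilon^4).\tag{3}$$

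**Step 2: a gap.** Let $a_2<a_1$ be the second Airy zero. We claim that, uniformly over unit vectors $f$,

$$\varepsilon^{-2}\big(1-\|B_k^*f\|^2\big)\ge-a_2-(a_1-a_2)\langle f,\psi_k\rangle^2-o(1).\tag{4}$$

It suffices to consider sequences of unit vectors, with $k\to\infty$, along which the left side is bounded. Extend $f$ by zero to $\mathbb Z$, and let $\tilde f$ be its convolution with the law of $\xi$. By Parseval's identity,

$$1-\|B_k^*f\|^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-e^{-2(1-\cos t)}\big)|\hat f(t)|^2dt+\sum_{y\ge1}(1-e^{-2\theta_ky})\tilde f(y)^2 .$$

The multiplier in the integral is asymptotic to $t^2$ at zero and is bounded below by a multiple of $t^2$. So $\|f(\cdot+1)-f\|$ and $\|\tilde f-f\|$ are $O(\varepsilon)$. The sum shows that $\sum_{\varepsilon y>X}f(y)^2\le O(1/X)+o(1)$.

By the Kolmogorov–Riesz criterion, the step functions $\varepsilon^{-1/2}f(\lceil x/\varepsilon\rceil)$ are precompact in $L^2(\mathbb R)$. Pass to a subsequence with limit $\varphi$. It has norm one and vanishes for $x<0$. By Fatou's lemma, the lower limit of the left side of (4) is at least $\int(\varphi'^2+x\varphi^2)$. In particular $\varphi\in H^1(\mathbb R)$, so $\varphi(0)=0$. The Dirichlet operator $-\partial^2+x$ on $(0,\infty)$ has spectrum $-a_1<-a_2<\cdots$ and ground state $F$. Since $\langle f,\psi_k\rangle\to\int\varphi F$, this proves (4).

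**Step 3: convergence in norm.** Fix $k$ and a unit vector $f$. For $j\ge k$ put $f_j=N_{k,j}^*f$, $u_j=\|f_j\|^2$ and $\alpha_j=\langle f_j,\psi_j\rangle$. By (3) and (4),

$$|\alpha_j-\alpha_{j-1}|=O(\varepsilon_j^4)\sqrt{u_{j-1}},\qquad u_j\le u_{j-1}+(a_1-a_2)\varepsilon_j^2\big(\alpha_{j-1}^2-(1-o(1))u_{j-1}\big).$$

We have $\sum\varepsilon_j^4<\infty$. So for all large $k$, induction gives $|\alpha_j|\le2$ and $u_j\le9$. This proves $\|N_{k,n}\|=O(1)$.

It follows that $\alpha_j$ converges to $\alpha(f)$, where $\alpha$ is a bounded linear functional. Since $\sum\varepsilon_j^2=\infty$, we get $\limsup u_j\le\alpha(f)^2$. Therefore $\|f_j-\alpha(f)\psi_j\|\to0$.

The functional $\alpha$ is nonnegative on nonnegative vectors, since $F\ge0$. For large $k$ it is nonzero, since $\alpha(\psi_k)=1+o(1)$. All entries of $N_{0,k}^*\delta_1$ are positive. Hence $\alpha(\delta_1)>0$ when we start from $k=0$.

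**Step 4: the endpoint.** Let $m=\lfloor\eta n^{2/3}\rfloor$, with $0<\eta\le1/2$, and let $g=B_{n-m+1}\cdots B_n\delta_1$. Then $0\le g\le\bar g_m:=P^m\delta_1$. Kemperman's hitting time formula (Pitman 2006, Section 6.1) gives

$$\bar g_m(y)=\frac{e\,y}{m+1}\Pr\big(\mathrm{Poisson}(m+1)=m+1-y\big).$$

Thus $\|\bar g_m\|=O(m^{-3/4})$, $\sum y\,\bar g_m(y)\to e/2$, and $\sum y^2\bar g_m(y)=O(\sqrt{m+1})$. The first estimate completes (a) for $k<n/2$. For $k\ge n/2$, the operator bound suffices.

The function $h(y)=y+1$ satisfies $P^*h\le h$ pointwise, because $\mathbb E[c;c\ge j]\le(j+1)\Pr(c\ge j)$. Moreover,
$$\bar g_m-g\le O(1/n)\sum_{i=1}^mP^i(y\,\bar g_{m-i}).$$
Pairing with $h$ gives $\sum y(\bar g_m-g)(y)=O(m^{3/2}/n)=O(\eta^{3/2})$.

Finally, $\psi_{n-m}(y)=\varepsilon^{3/2}(F'(0)y+O(\varepsilon y^2))$ with $\varepsilon=\varepsilon_{n-m}$, and $\Lambda_{n-m}/\Lambda_n=1+O(\eta)$. Step 3 now yields

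$$\sqrt n\,\langle f,N_{k,n}\delta_1\rangle=\sqrt n\,\frac{\Lambda_{n-m}}{\Lambda_n}\langle f_{n-m},g\rangle=\frac e2\sqrt{2s}\,F'(0)\,\alpha(f)+O(\sqrt\eta)+o(1).$$

Letting $\eta\to0$ proves (b). So $Z_n\sim g_0(1)\Lambda_nn^{-1/2}$. The product $\prod_{k\le n}b_k$ is asymptotic to a positive multiple of $(n!)^s(s!)^{-n}n^{-s(s-1)/2}$. Substituting in (2) gives (c). ∎

### 4.2 The Tree of Last Parents

**Definition 3 (Clusters and Shapes).** Fix $\rho\ge1$. The *cluster* of $v$ is the subtree of $T$ formed by the $\rho$-th ancestor of $v$ and its descendants in the next $2\rho$ generations. The *shape* $\sigma_v$ is this plane tree with $v$ marked, and $|\sigma_v|$ is its number of nodes. Nodes of depth less than $\rho$ get a dummy shape of size one. Let $\nu(\sigma)$ be the probability that a Poisson(1) Galton–Watson tree, cut at depth $2\rho$, is the tree underlying $\sigma$.

Generation $\rho$ has expected size one, so $\nu$ is a probability distribution on the non-dummy shapes. It gives each of them positive mass, and $|\sigma|$ has an exponential tail under it.

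**Definition 4 (Regular Trees).** The tree $T$ is *$A$-regular* if the following hold.

- (R1) For all $k$, $c_k\le A\log(k+2)$ and $y_k\le A(k+1)^{0.7}$.
- (R2) For all $k\le n$, all intervals $J\subseteq[k]$ and all shapes with $|\sigma|\le\log k$, the number of nodes of $J$ with shape $\sigma$ is within $Ak^{0.7}$ of $|J|\nu(\sigma)$.

We always have $v\le p(v)+y_{p(v)+1}$. So under (R1), the nodes at bounded $T$-distance from $v$ have rank $v+O(v^{0.7})$, and there are $\mathrm{polylog}(v)$ of them.

**Proposition 2.** For each $K$, the law of $(c_0,\dots,c_{K-1})$ converges in total variation. For each $\zeta>0$ there is an $A$ such that, for all $n$, the tree $T$ is $A$-regular with probability at least $1-\zeta$.

*Proof.* The probability of an admissible prefix $c_0,\dots,c_{k-1}$ is its $\Pr_0$-probability times

$$\prod_{i\le k}e^{-\theta_iy_i}\cdot\frac{(N_{k,n}\delta_1)(y_k)}{\Lambda_k\,(N_{0,n}\delta_1)(1)}.$$

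By Proposition 1(b), these probabilities converge. Their limits sum to $(N_{0,k}g_k)(1)/g_0(1)=1$, which proves the first claim.

By Proposition 1(a), every event $E$ determined by $c_0,\dots,c_{k-1}$ satisfies

$$\Pr(E)\le e^{O(k^{1/3})}\Pr\nolimits_0(E).\tag{5}$$

This also holds for $k=n+1$, as imposing $c_n=0$ costs a factor $e$. Further, the part of $B_{k+1}$ with $c_k=j$ has norm at most $1/j!$, so $\Pr(c_k=j)=O(\sqrt{k+1}/j!)$. Chernoff's bound gives $\Pr_0(y_k>A(k+1)^{0.7})\le e^{-(A-2)k^{0.4}}$. Using (5) and summing over $k$, we find that (R1) holds with probability at least $1-\zeta/2$ for some constant $A_1$.

For (R2), consider the Galton–Watson tree coded by the $c_k$ under $\Pr_0$. Fix a residue modulo $2\rho$, and list by rank the nodes whose depth has this residue. Their subtrees of depth $2\rho$ use disjoint sets of offspring numbers. Revealed in order, they form an initial segment of an i.i.d. sequence.

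Apply Hoeffding's inequality to each interval of the first $k+1$ terms and each of the at most $k^2$ plane trees with at most $\log k$ nodes. Some count deviates from its mean by more than $A_2k^{0.7}$ with probability $O(k^4e^{-A_2^2k^{0.4}})$. Under (R1), a deviation among the nodes of $[0,k]$ is witnessed by the first $O(k)$ offspring numbers. By (5), for large $A_2$ the probability that (R1) holds and a deviation occurs for some $k$ is at most $\zeta/2$.

Finally, taking $\rho$-th ancestors is a bijection from the nodes of shape $\sigma$ to the nodes whose subtree underlies $\sigma$. It moves ranks by $O(k^{0.7})$. Summing over the residues gives (R2). ∎

Until Section 4.4, we condition on an $A$-regular tree $T$. Implied constants may depend on $A$ and on the other fixed parameters, but not on $T$ or $n$.

Split $(0,n]$ into the cells $(j^5,(j+1)^5]\cap(0,n]$. Give each $v\in[n]$ an independent *position* $x_v$, uniform in its cell, and put $x_0=1$. Then $x_v=v+O(v^{0.8})$ for $v\ge1$. Let $\mu$ be the sum over $v\in[n]$ of the laws of $(x_v,\sigma_v)$, and let $\mu_0=dx\otimes\nu$ on $(0,n]$. There is a $\beta\in(0,0.1)$ such that

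$$\int_{x\le k}|\sigma|\;d|\mu-\mu_0|=O(k^{1-\beta})\qquad(k\ge1).\tag{6}$$

Indeed, $O(k^{0.2})$ cells are involved. There are $O(k^{0.02})$ shapes of size at most $0.01\log k$, and by (R2) each contributes an error $O(k^{0.7})$ per cell. The larger shapes have polynomially small $\nu$-mass, even when weighted by size. By subtraction, they also carry a polynomially small fraction of $\mu$. Those that occur in $T$ have size $\mathrm{polylog}(k)$. This gives (6).

### 4.3 The Remaining Edges

Call a node *deficient* if it has fewer than $d$ parents. Let $G^+$ be the colored graph $G$ together with the node $0$ and an edge from $0$ to every deficient node. Then $T\subseteq G^+$. The other edges of $G^+$ are called *pointers*. Let $S_v$ be the set of tails of the pointers with head $v$. The sets $S_v$ are independent.

If $p(v)=k\ge1$, then $S_v$ is uniform over all $s$-subsets of $[0,k-1]$ and $O(k^{s-2})$ smaller sets that contain $0$. So, for $W\subseteq[0,k-1]$,

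$$\Pr(W\subseteq S_v)=s(s-1)\cdots(s-|W|+1)\,v^{-|W|}\big(1+O(v^{-0.3})\big).\tag{7}$$

Fix $K_0$ and *name* each node of $[0,K_0]$ by a unary predicate of its own. A node is *exceptional* if it is named or has fewer than $d$ parents in $G^+$.

**Proposition 3.** Fix $L$ and $\zeta>0$.

(a) For each $K$ there is a $K'$ such that, with probability at least $1-\zeta$, all non-backtracking walks of length at most $L$ with both ends in $[0,K]$ stay in $[0,K']$.

(b) There is a $K$ such that, with probability at least $1-\zeta$, the set $[0,K]$ contains every exceptional node, and every cycle of length at most $L$ that is within distance $L$ of another such cycle.

*Proof.* A large node $v$ is exceptional with probability $O(v^{-2})$, which is summable.

Call a multigraph *dense* if it is connected, has minimum degree at least two, and has more edges than nodes. Two cycles as in (b), with a shortest path between them, form a dense graph. For (a), add a loop at each node of $[0,K]$. A nontrivial walk as in (a), with the loops at its ends, is then dense. It suffices to show that the expected number of dense subgraphs of bounded size with largest node in $[k,2k)$ is $\mathrm{polylog}(k)/k$, since this is summable over powers of two.

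Contract the components formed by the $T$-edges of such a subgraph. The result is again dense. Let $v_1,\dots,v_m$ be the smallest nodes of the components. Given these, there are $\mathrm{polylog}(k)$ choices for the subgraph. By (7), each pointer at component $i$ contributes a factor $O(1/(v_i+1))$ to its probability. The same holds trivially for an added loop.

Delete one edge at the component of the largest node. This edge contributes $O(1/k)$. Each connected part of the remainder contains a cycle, so we can assign distinct incident edges to the $m$ components. Summing $\prod_i 1/(v_i+1)$ over the $v_i$ gives $\mathrm{polylog}(k)$. ∎

We next compare neighborhoods in $G^+$ with a scale-invariant process.

**Definition 5 (Growth).** Start from finitely many clusters, with their positions, and some prescribed pointers. In one round, *expand* every node of the clusters that have not yet been treated. Perform $\rho$ rounds.

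In the *real growth*, expanding $u$ reveals all pointers at $u$. For each new pointer we add the cluster of its other end, with the position of that end.

In the *ideal growth*, a node $u$ in a cluster at position $x$ is expanded as follows.

1. Add pointers into $u$ until there are $s$ of them. Their tails are the marked nodes of independent new clusters with law $\mathrm{Uniform}(0,x)\otimes\nu$.
2. Draw new clusters from a Poisson process of intensity $s\,dx'/x'\otimes\nu$ on $(x,n]$. Add a pointer from $u$ to the marked node of each.

Nodes are then colored independently. The law of the resulting graph depends on the initial positions $x_i$ only through the ratios $x_i/n$.

**Proposition 4.** Fix $m$ and $K\ge K_0$. Let $v_1,\dots,v_m\ge k$ have disjoint clusters. Condition on their positions, on $G^+[0,K]$, and on the presence of at most $m$ pointers, with heads in these clusters and tails in these clusters or in $[0,K]$. The two growths can be coupled so that, with probability $1-O(k^{-\beta/3})$, they agree, and the real clusters are disjoint and avoid $[0,K]$.

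*Proof.* Define the *load* as the sum of $|\sigma|x^{-\beta}$ over the clusters created so far. An ideal expansion at position $x$ adds expected load $O(x^{-\beta})$. The initial load is $k^{-\beta}\mathrm{polylog}(k)$, and there are $\rho$ rounds. By Markov's inequality, the ideal load exceeds $k^{-\beta/2}$ with probability $O(k^{-\beta/3})$. We abandon the coupling if this happens.

Until then, all positions are at least $\sqrt k$, and for every $z$ only $O(z^\beta)$ revealed nodes have rank at most $z$. Call a node *blocked* if its shape is the dummy one, or if its cluster meets $[0,K]$ or a revealed cluster. By (R1), there are $O(\sqrt z)$ blocked nodes of rank at most $z$.

Given the history, the sets $S_z$ of the unexpanded nodes $z>K$ remain independent. Each is conditioned only to contain its known tails and to avoid the other expanded nodes. The positions of unblocked nodes have not been looked at. Now expand $u$, in a cluster at position $x$.

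*Pointers into $u$.* Up to total variation $O(x^{-1/2})$, the missing tails are independent and uniform below $p(u)=x+O(x^{0.8})$, are unblocked, and have disjoint clusters. By (6), their positions and shapes are within $O(x^{-\beta})$ of the ideal law.

*Pointers out of $u$.* The undecided events $u\in S_z$ are independent and have probability $O(1/z)$. For unblocked $z$ with $p(z)>u$, this probability is $(s/z)(1+O(z^{-0.3}))$. The chance of finding a blocked head, or two heads whose clusters meet, is $O(x^{-1/2})$. Replacing the indicators by Poisson variables costs $O(\sum_{z>u}z^{-2})$. By (6), summed over dyadic ranges, the resulting intensity is within $O(x^{-\beta})$ of the ideal one in total variation.

So each expansion fails with probability $O(x^{-\beta})$. The sum of these bounds is at most a constant times the load, hence $O(k^{-\beta/2})$. On success we use the same colors in both growths. ∎

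Now fix $q,\ell,L$ and take $\rho=\ell+L+1$. When the coupling succeeds, the growth contains all the walks that determine the types below.

**Definition 6 (Defects).** A *defect* is a cycle of length at most $L$, or a pointer.

- The *kind* of a cycle lists its edge directions and the types $\mathrm{tp}_\ell(v;Y_v)$ of its nodes, up to rotation and reflection. Here $Y_v$ consists of the two neighbors of $v$ on the cycle.
- The *kind* of a pointer $u\to z$ is the pair $(u,\mathrm{tp}_\ell(z;\{u\}))$. We regard $z$ as the only node of this defect.

Among the defects of kind $\kappa$, let $X_\kappa(M)$ count those with some node above $M$. Let $X_\kappa^\eta$ count those with all nodes above $\eta n$.

**Proposition 5.** There are finite numbers $\lambda_\kappa(\eta)$, independent of $A$ and $T$, which increase to some $\lambda_\kappa\in[0,\infty]$ as $\eta\downarrow0$. Uniformly over $A$-regular trees, the following hold.

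(a) Fix $\eta$, $K$ and finitely many kinds. Given $G^+[0,K]$, the variables $X_\kappa^\eta$ converge jointly, with all moments, to independent Poisson variables of means $\lambda_\kappa(\eta)$.

(b) $\mathbb E X_\kappa(M)\le\lambda_\kappa+o(1)$ as $M\to\infty$, uniformly in $n$.

*Proof.* We may enlarge $K$ so that $[0,K]$ contains the named nodes and the tails specified by the kinds.

*Pointers.* Let $\kappa=(u,\tau)$. Start the ideal growth from a cluster $(x,\sigma)$ with one pointer into its marked node. Let $\pi(x/n,\sigma)$ be the probability that this node gets type $\tau$. By (7) and Proposition 4, a large node $z$ gives a defect of kind $\kappa$ with probability
$$(s/x_z)\big(\pi(x_z/n,\sigma_z)+O(z^{-\beta/3})\big).$$
Put $\lambda_\kappa(\eta)=s\int_\eta^1\int\pi(x,\sigma)\,d\nu\,dx/x$. Then (6) gives (b) and $\mathbb EX^\eta_\kappa\to\lambda_\kappa(\eta)$.

*Cycles.* A cycle with $m\ge1$ pointers consists of $m$ paths of $T$, possibly trivial, joined by these pointers. Choosing a first path and a direction gives $2m$ descriptions of the cycle. Let $v_i$ be the first node of the $i$-th path and $x_i$ its position. By (7), the pointers are present with probability $O(\omega(x))$, where, with cyclic indices,

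$$\omega(x)=\prod_{i=1}^m\frac1{\max(x_i,x_{i+1})}\le\frac{\min_i x_i}{\max_i x_i}\prod_{i=1}^m\frac1{x_i}.\tag{8}$$

For the inequality, follow both arcs from the minimum to the maximum, and charge each pointer to the end reached later.

Consider descriptions with $\max x_i\in[k,2k)$. Call one *degenerate* if $\min x_i<\sqrt k$, or if $|x_i-x_j|<x_i^{0.9}$ for some $i\ne j$. By (8), the expected number of degenerate descriptions that occur is $k^{-0.05}\mathrm{polylog}(k)$.

In the other descriptions, for large $k$, the clusters of the $v_i$ are disjoint and are ordered like their positions. The probability of a cycle of kind $\kappa$ is then

$$a\,\omega(x)\big(\pi+O(k^{-\beta/6})\big).$$

Here $\pi$ is the probability of this kind in the ideal growth, and $a$ is the product of the falling factorials in (7). For $m=1$, we set $a=0$ unless the tail precedes the last parent of the head; this can be read from the plane shape. Thus $a\pi$ is a bounded function of $x/n$, the shapes, and the paths within them.

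There are at most $\prod|\sigma_{v_i}|$ choices of paths. The sum over the $v_i$ is an integral against $\mu^{\otimes m}$. By (6) and (8), replacing $\mu$ by $\mu_0$ costs $k^{-\beta/2}\mathrm{polylog}(k)$. All these errors are summable over powers of two. The measure $\omega(x)\,dx$ is invariant under scaling. So (b) and the convergence of the mean hold with

$$\lambda_\kappa(\eta)=\sum_{m\le L}\frac1{2m}\int_{(\eta,1)^m}\ \sum_{\text{shapes, paths}}a\,\pi\prod_i\nu(\sigma_i)\ \omega(x)\,dx .$$

*Factorial moments.* Consider a tuple of distinct defects with all nodes above $\eta n$. Merge their $T$-paths into groups whenever their clusters meet. Form a multigraph on the groups whose edges are the distinct pointers used, counting a pointer from $[0,K]$ as a loop.

Each defect gives a closed trail in this multigraph. Distinct defects use distinct sets of pointers, because $T$ is acyclic. So if any merging occurs, all degrees are at least two and some degree is larger, and there are more pointers than groups. Each group has $n\,\mathrm{polylog}(n)$ choices, and each pointer costs $O(1/n)$. These tuples therefore contribute $o(1)$.

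For the other tuples the clusters are disjoint, and the probabilities (7) multiply. Apply Proposition 4 to all the clusters at once. The ideal growths of different defects are independent. Hence the joint factorial moments converge to the corresponding products of the $\lambda_\kappa(\eta)$, which proves (a). ∎

### 4.4 A Limit Law for DAGs

We now drop the conditioning on $T$. By Proposition 2, Proposition 3 still holds, and the law of $G^+[0,K]$ converges. By Proposition 5(a), so does its joint law with finitely many $X_\kappa^\eta$.

Moreover, given $\kappa$ and $\zeta>0$, for all large $M$ and all small $\eta$ we have

$$\limsup_n\Pr\big(\min(q,X_\kappa(M))\ne\min(q,X_\kappa^\eta)\big)\le\zeta.\tag{9}$$

Indeed, $X_\kappa(M)\ge X_\kappa^\eta$ for large $n$. If $\lambda_\kappa<\infty$, their difference has small expectation on regular trees. If $\lambda_\kappa=\infty$, both are at least $q$ with probability close to one.

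**Proposition 6.** For every first-order sentence $\Theta$, which may use the names of the nodes in $[0,K_0]$, the probability $\Pr(G^+\models\Theta)$ converges.

*Proof.* Write $\Theta$ as a Boolean combination of basic local sentences, with radii at most $r_0\ge1$. Put $\ell=2r_0$ and $L=2r_0+1$. The cap $q$ is fixed in Case 2 below and depends only on $\Theta$.

Call a sequence of random variables $V_n$, with values in a fixed finite set, *stable* if the following holds. For each $\zeta>0$ there are $K$, finitely many kinds, and a function $\phi$ such that, for all small $\eta$,
$$\limsup_n\Pr\big(V_n\ne\phi(G^+[0,K],(X_\kappa^\eta)_\kappa)\big)\le\zeta.$$
Stable variables converge in law. A function of $G^+[0,K]$ and finitely many stable variables is stable. So is a variable that agrees with stable ones with probability arbitrarily close to one. It suffices to show that the truth value of each basic local sentence is stable.

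First, $\mathrm{tp}_j(u;Y)$ is stable for fixed $u$, fixed finite $Y$, and $j\le\ell$. We use induction on $j$, the case $j=0$ being clear. For large $M$, all $T$-neighbors of $u$ lie in $[0,M]$ with probability close to one. Then $\mathrm{tp}_{j+1}(u;Y)$ is a function of $G^+[0,M]$, the types $\mathrm{tp}_j(w;\{u\})$ with $w\le M$, and the numbers $\min(q,X_{(u,\tau)}(M))$. The claim follows from (9).

Now consider a basic local sentence with parameters $t,r,\psi$. Call a finite colored ball of radius $r$ *plain* if it is a tree, contains no named node, and gives exactly $d$ parents to every node at distance less than $r$ from the root.

**Case 1: some plain ball satisfies $\psi$.** This ball has positive probability in the ideal growth from a cluster with law $\mathrm{Uniform}(n/2,n)\otimes\nu$. To see this, choose one incoming edge as a $T$-edge at each node at distance less than $r$, and declare all other edges pointers. Mark each $T$-component at its node nearest to the root, and extend it to a shape by adding a path above its top node. The added nodes lie outside the ball. Every shape, every finite number of outgoing pointers, and every coloring has positive probability.

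Choose $m$ independent uniform nodes in $(n/2,n]$. By (6) and Proposition 4, their balls are disjoint with high probability and are asymptotically independent copies of the ideal ball. Taking $m$ large shows that the sentence holds with high probability.

**Case 2: no plain ball satisfies $\psi$.** Call a cycle *short* if its length is at most $L$. Call a node a *seed* if it is exceptional or lies on a short cycle. A ball of radius $r$ without seeds is plain. So every witness is within distance $r$ of a seed, and its ball lies in the $\ell$-neighborhood $\mathcal N$ of the seeds. Our sentence is therefore equivalent to a fixed sentence about $\mathcal N$ with the seeds marked. Let $q$ bound the quantifier ranks of the sentences obtained in this way.

Choose $K_1$ by Proposition 3(b), with length $3L$. Choose $K$ by Proposition 3(a), for walks of length at most $9L$ with ends in $[0,K_1]$. Choose $K'$ in the same way from $K$. The three events hold together with probability as close to one as we wish. Assume that they hold.

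Call a short cycle *late* if it is not contained in $[0,K]$. A late cycle is at distance more than $3L$ from every other cycle of length at most $3L$. It is also that far from $[0,K_1]$, as otherwise we could walk to it, around it, and back. So its $\ell$-neighborhood is a component of $\mathcal N$, made of the cycle and pendant trees.

The other seeds form a set $X$ determined by $G^+[0,K]$. Take a breadth-first forest from $X$ in the $\ell$-neighborhood of $X$. Let $H$ consist of $X$, the non-forest edges, and the forest paths from their ends to $X$. The neighborhood is $H$ with pendant trees. A non-backtracking walk cannot enter a pendant tree and return. Hence $H$ is exactly the union of the non-backtracking walks of length at most $2\ell+1$ with ends in $X$. So $H$ is determined by $G^+[0,K']$.

By Remark 1, the truth value is determined by:

- the graph $G^+[0,K']$;
- the types $\mathrm{tp}_{\ell-\mathrm{dist}_H(u,X)}(u;Y_u)$ for $u\in H$, where $Y_u$ is the set of neighbors of $u$ in $H$;
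- the numbers of late cycles of each kind, capped at $q$.

The types are stable, as shown above. The late cycles of kind $\kappa$ are those inside $[0,M]$, whose kinds are stable, and $X_\kappa(M)$ others. By (9), their capped number is stable as well. ∎

### 4.5 From DAGs to Classes

**Proposition 7.** For each $\zeta>0$ there is a $K$ such that, with probability at least $1-\zeta$, all undirected edges of the essential graph of $G$ lie inside $[K]$. In that event, the members of the class of $G$ are exactly the graphs obtained by replacing $G[K]$, the subgraph on $[K]$, with an equivalent DAG.

*Proof.* Let $U$ be an undirected component with at least two nodes, and let $v\in U$. We claim that $v$ is deficient or is the largest node of a triangle of $G$.

If $v$ has no parent in $U$, it has a child in $U$. The parents of that child include $\mathrm{pa}(v)\cup\{v\}$, so $v$ is deficient. Suppose instead that $v$ has a parent $u\in U$ and is not deficient. Since $d\ge2$, it has a second parent $u'$. If $u'\notin U$, then $u'\to u$. If $u'\in U$, then $u$ and $u'$ are adjacent, as $U$ contains no immorality. This proves the claim.

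Let $u\to v$ be undirected in the essential graph. If both ends are the largest nodes of triangles, then $v$ lies on a triangle within distance one of another. Otherwise one end is adjacent to $0$ in $G^+$, and the other is adjacent to $0$ or lies on a triangle. Then $v$ lies on a non-backtracking walk from $0$ to $0$ of length at most $7$. In both cases, Proposition 3 bounds $v$.

In this event, any member differs from $G$ only inside $[K]$, and its restriction to $[K]$ is equivalent to $G[K]$. Conversely, no edge enters $[K]$ from outside. So replacing $G[K]$ with an equivalent DAG preserves acyclicity, adjacencies and immoralities. ∎

We can now state the main result.

**Theorem 1.** *Let $d\ge2$, let $\Phi$ be any first-order sentence over $R$ and unary predicates, and let $I$ be any set of class sizes. For each of the three readings there is a constant $\gamma\ge0$ such that*

$$\mathrm{MEC}_d(\Phi,I,n)=(\gamma+o(1))\,\Gamma_d(n).$$

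*If $\Phi=\top$ and $1\in I$, then $\gamma>0$. In particular, the proportion of MECs of indegree at most $d$ that satisfy $\Phi$ converges, and so does the proportion of essential DAGs.*

*Proof.* Let $V_n$ be the reciprocal of the size of the class of $G$ if this colored class is counted, and zero otherwise. Then $\mathrm{MEC}_d(\Phi,I,n)=D_n\,\mathbb EV_n$.

In the event of Proposition 7, the graph $G[K]$ determines the size of the class. It also determines the changes inside $[K]$ that turn $G$ into each member, and into the essential graph. Name the nodes of $[0,K]$. Each value of $G[K]$ is described by a sentence about $G^+$. For each value, the truth of $\Phi$ in a changed graph is also expressed by such a sentence.

Thus $V_n\in[0,1]$ agrees, with probability at least $1-\zeta$, with a $[0,1]$-valued finite linear combination of indicators of sentences. By Proposition 6, $\mathbb EV_n$ converges. Proposition 1(c) gives the formula.

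For positivity, take $K$ so large that, with probability at least $1/2$:

- all undirected edges and all sources lie in $[K]$;
- no node $v>K$ with $p(v)\le K$ is deficient.

The second condition is likely because a regular tree has $O(K^{0.7})$ such nodes, each deficient with probability $O(1/K)$.

Delete all edges inside $[K]$, and suppose that $u\to v$ is unprotected in the resulting DAG. If $u\le K$, then $\mathrm{pa}(v)=\{u\}$, against the second condition. If $u>K$, the edge was already unprotected in $G$, against the first. So the resulting DAG is essential. Its sources are exactly the nodes that had rank at most $K$, so it arises from at most $2^{K^2}$ labeled DAGs. Hence there are at least $2^{-K^2-1}D_n$ essential DAGs. ∎

**Example 1.** Theorem 1 gives the growth of every column of Table 1 in Bizzaro, Serafini, and Malhotra (2024). For $d=2$, the number of essential DAGs is asymptotic to a positive multiple of $(n!)^2e^n\exp(3a_1(n/2)^{1/3})\,n^{-1/3}$.

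## 5 Counting with Unbounded Indegree or More Relations

The limit law fails as soon as a random structure can do arithmetic on a set of growing size.

Let $E$ be a binary relation. Let $\mathcal X$ and $\mathcal F$ be families of sets, each defined by one formula with parameters. Two sets $Y,Z\in\mathcal F$ *code* the following relation on $X\in\mathcal X$:

$$\{(a,b)\in X^2:\ \exists y\in Y\ \exists z\in Z.\ E(a,y)\wedge E(y,z)\wedge E(b,z)\}.$$

Call $X$ *good* if every binary relation on it is coded.

**Remark 2.** Suppose that for each $a\in X$ there is a node $y_a\notin X$ whose only $E$-predecessor in $X$ is $a$. Put $Y=\{y_a:a\in X\}$. Suppose also that for each $(a,b)\in X^2$ there is a node $z_{ab}$ whose predecessors in $X\cup Y$ are exactly $y_a$ and $b$. If $Y$ and all sets of nodes $z_{ab}$ belong to $\mathcal F$, then $X$ is good.

**Proposition 8.** Let $C$ be a positive integer. Suppose that, with high probability, good sets exist and every inclusion-maximal good set satisfies $\log^*|X|\ge\log^*n-C$. Then the probability of some sentence has lower limit $0$ and upper limit $1$.

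*Proof.* Goodness is first-order: the empty relation is coded, and the coded relations are closed under adding a pair. On a good set we can therefore quantify over all binary relations. We can choose a linear order and then define doubling, exponentiation and the tower function by their recursions.

So a sentence can say that $\lfloor\log^*|X|/(C+1)\rfloor$ is even for some maximal good set $X$. If $\log^*n\equiv C\pmod{C+1}$, then with high probability this quotient is $\lfloor\log^*n/(C+1)\rfloor$ for all maximal good sets. Both parities occur for infinitely many such $n$. ∎

**Theorem 2.** *Consider either of the following settings.*

*(a) There is no indegree bound, and $R$ is the only predicate.*

*(b) The indegree is at most $d\ge2$, and there is one further binary predicate $E$, with equal weights.*

*There is a sentence for which the proportion of essential DAGs satisfying it has lower limit $0$ and upper limit $1$. The same holds for the proportion of MECs, whether the sentence is imposed on some member or on all members.*

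*Proof.* Essential DAGs form a proportion of all DAGs that is bounded away from zero. This is Theorem 1.3 of Schmid and Sly (2022) in case (a), and Theorem 1 in case (b). A negligible set of DAGs therefore meets a negligible proportion of the classes, and of the classes of size one. So it suffices to verify the hypothesis of Proposition 8 for a uniformly random DAG.

**(a)** Split the DAG into layers by repeatedly removing all sources. Without an indegree bound, there are $\Theta(m!\,2^{\binom m2}z_0^{-m})$ DAGs on $m$ nodes, where $z_0\approx1.488$ (Robinson 1973; Stanley 1973). A union bound then shows that a uniform DAG has at least $x$ sources with probability $O(z_0^x2^{-\binom x2}/x!)$.

Given the first $i$ layers, the last of size $h$, the DAG on the other nodes has probability proportional to $(1-2^{-h})^{\#\text{sources}}$. This weight decreases with the number of sources, so the same tail bound holds for every layer. With probability arbitrarily close to one, layer $i$ thus has $O(\log(i+1))$ nodes for all $i$.

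Condition on such layers, and number the nodes layer by layer. Edges that skip a layer are independent fair coins. For large $v$, these include all edges $u\to v$ with $u\le v/2$. Put $f(k)=8^k$. By Chernoff's bound and union bounds, the following hold for large $k_0$ with probability close to one.

- Every $v\ge k_0$ has at least $v/8$ parents.
- If $k\ge k_0$ and $f(k)\le n$, every subset of $[k]$ equals $\mathrm{pa}(v)\cap[k]$ for some $v\in(2k,f(k)]$.

Take $E=R$. Let $\mathcal X$ consist of the parent sets, and $\mathcal F$ of the intersections of two parent sets. Write $f^j$ for the iterates of $f$, and suppose $k\ge k_0$ and $f^4(k)\le n$.

Some $w\le f^3(k)$ has $[f^2(k)]\subseteq\mathrm{pa}(w)\subseteq[f^3(k)]$. Intersecting with a second parent set shows that all subsets of $[f^2(k)]$ belong to $\mathcal F$. For $X\subseteq[k]$, the nodes in Remark 2 can be found in $[f^2(k)]$. Hence $\mathrm{pa}(v)$ is good for all $v\le k$.

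Now let $k$ be the largest integer with $f^5(k)\le n$. Some good parent set contains $[k]$, so $\mathrm{pa}(v)$ is not maximal for $v\le k$. Every maximal good set therefore has at least $k/8$ elements, and $\log^*(k/8)\ge\log^*n-O(1)$.

**(b)** Let $\Delta$ be the definable set of deficient nodes. By Proposition 2, (7) and Chebyshev's inequality, $|\Delta|=(s+o(1))\log n$ with high probability. The relation $E$ is uniformly random and independent of $\Delta$.

Take $W=[n]$ or $W=\Delta$. By a union bound, with high probability every pattern of $E$-predecessors on at most $\frac12\log|W|$ nodes of $W$ is realized by a further node of $W$.

Let $\mathcal X=\mathcal F$ consist of the intersections of $\Delta$ with $8s$ predecessor sets. This family contains every $Y\subseteq\Delta$ with $|Y|\le\frac14\log n$. Indeed, split $\Delta\setminus Y$ into $8s$ parts of size at most $\frac14\log n$, and exclude one part with each parameter. By Remark 2, every subset of $\Delta$ of size at most $\frac14\log|\Delta|$ is good. Maximal good sets thus have size $\Omega(\log\log n)$, as required. ∎

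## 6 Conclusion

We have shown that, at bounded indegree, a first-order constraint changes the leading term of the number of MECs only through a constant factor. This holds for every class size and any number of variables, whether the constraint concerns the causal DAG or its essential graph. The resulting limit law fails without the indegree bound, and also with one more binary predicate. Our proof establishes the constants without evaluating them. Future work may compute them, find the leading term when $\gamma=0$, and allow constraints that mention the ancestor relation.
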